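# Monotone and near-best low-rank iterations for the generalized Lyapunov equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy low-rank updates, computed with the alternating linear scheme (ALS), for stable generalized Lyapunov equations. Breiten and Ringh proved that, for symmetric coefficients, locally optimal rank-one updates keep the residual positive semidefinite. We show that neither symmetry nor optimality is needed. One rescaled ALS step, of any rank, has the same property whenever its projected problem has a positive definite solution.

We then derive convergence rates. For symmetric coefficients, $O(r(1-\rho)^{-1}\log(1/\varepsilon))$ rank-one updates reach the best rank-$r$ error in the energy norm, up to $\varepsilon$ times the norm of the solution. Here $\rho<1$ is the spectral radius of the fixed-point iteration, and the updates are either globally optimal or obtained by rescaled ALS from a computable starting vector. The dimension and the condition number do not enter. For locally optimal updates, a bound of the same form holds with a constant that depends on the condition number. The constants for global and local optimality are both sharp. For non-symmetric equations we prove weaker bounds with problem-dependent constants: for rescaled ALS when the equation is coercive, and for an ADI-type update in every stable case.

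## 1 Introduction

Our subject is the low-rank approximation of the solution $X\in\mathbb R^{n\times n}$ of the generalized Lyapunov equation

$$\mathscr L(X)+\Pi(X)+BB^T=0,\qquad \mathscr L(X):=AX+XA^T,\qquad \Pi(X):=\sum_{i=1}^mN_iXN_i^T. \tag{1.1}$$

The matrices $A,N_i\in\mathbb R^{n\times n}$ are given, and $B$ may have any number of columns. The equation is assumed throughout to be *stable*: the spectrum of $A$ lies in the open left half-plane, and the spectral radius $\rho$ of $\mathscr L^{-1}\Pi$ is less than one. It is called *symmetric* if $A$ and all $N_i$ are symmetric. We consider iterations

$$\hat X_0=0,\qquad \hat X_{k+1}=\hat X_k+V_{k+1}V_{k+1}^T, \tag{1.2}$$

in which earlier terms are never modified. For rank-one updates we write $V_{k+1}=v_{k+1}$.

### 1.1 Related work

Kressner and Sirković [11] proposed greedy rank-one updates, computed by ALS, for linear matrix equations. For symmetric $A$ and $\Pi=0$, they showed that locally optimal updates leave a positive semidefinite residual. Breiten and Ringh [4, Theorem 3.1] extended this to the symmetric equation (1.1), and concluded that $\hat X_k$ increases and is bounded above by $X$. Their theorem needs exact local minimizers, and it neither identifies the limit nor gives a rate. It also does not cover their two non-symmetric examples.

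With global minimizers, (1.2) is a pure greedy algorithm in a Hilbert space. Its convergence then follows from general theory [5, 12]. That theory gives the rate $k^{-1/6}$ under a summability assumption, and a geometric rate that depends on the finite-dimensional problem. For general dictionaries, the error can decay as slowly as $k^{-1/2}$ even for a two-term target [10].

Comparisons with the best rank-$r$ matrix are known for methods that re-optimize over all earlier directions [1, 13]. Axiotis and Sviridenko [1] need $O(r\kappa'\log(1/\varepsilon))$ steps, where $\kappa'$ is a rank-restricted condition number. For the energy functional with $\Pi=0$, $\kappa'$ is the condition number of $A$. For general non-symmetric coercive problems, greedy Galerkin updates may fail to converge at all [6, Example 2.1].

For $\Pi=0$, factored semidefinite residuals are a known feature of the ADI iteration [3, 14] and of its tangential version [15]. Wolf and Panzer [14] relate them to $\mathcal H_2$ pseudo-optimal model reduction, which Cruz Varona [9] has considered for bilinear systems. Our rescaling of ALS is borrowed from this line of work, and Lemma 3.1 is a bilinear version of the ADI residual formula.

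### 1.2 Outline and summary of contributions

Section 2 fixes the notation and compares a semidefinite residual with matrices of rank $r$. In Section 3 we extend the theorem of Breiten and Ringh to non-symmetric equations, to updates of any rank, and to inner iterations that have not converged (Theorem 3.2).

Section 4 contains the main estimate, Theorem 4.2. For symmetric equations and all $k\ge0$, $r\geq1$, it gives, in the energy norm,

$$\|X-\hat X_k\|_{\mathcal M}^2\le\min_{\operatorname{rank}S\le r}\|X-S\|_{\mathcal M}^2+\Bigl(1-\frac\gamma r\Bigr)^k\|X\|_{\mathcal M}^2 .$$

Here $\gamma=1-\rho$ for globally optimal updates, and $\gamma=\frac89(1-\rho)$ for rescaled ALS with the starting vector of Proposition 2.3. We also determine the best $\gamma$ under the exact hypotheses of [4, Theorem 3.1], and draw a consequence for $\mathcal H_2$ model reduction. Section 5 gives rates for non-symmetric equations, and Section 6 lists open questions.

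## 2 Preliminaries

### 2.1 Residuals and updates

We write $\langle Y,Z\rangle=\operatorname{trace}(Y^TZ)$, and $\|\cdot\|$ for the Euclidean and spectral norms. The relation $Z\succeq0$ includes symmetry. Put $\mathcal M:=-\mathscr L-\Pi$ and $\mathcal T:=-\mathscr L^{-1}\Pi$. Both $-\mathscr L^{-1}$ and $\Pi$ preserve positive semidefiniteness, and hence so does

$$\mathcal M^{-1}=\sum_{j\ge0}\mathcal T^j(-\mathscr L^{-1}). \tag{2.1}$$

The error and the residual of (1.2) are

$$E_k:=X-\hat X_k,\qquad R_k:=BB^T-\mathcal M(\hat X_k)=\mathcal M(E_k).$$

If $R_k=0$, all later updates are taken to be zero.

**Definition 2.1.** Let $R\succeq0$. A matrix $V\in\mathbb R^{n\times p}$ is *admissible* for $R$ if $R-\mathcal M(VV^T)\succeq0$. It is *stationary* for $R$ if $(R-\mathcal M(VV^T))V=0$.

**Definition 2.2 (Rescaled ALS step).** Let $R\succeq0$, let $W\in\mathbb R^{n\times p}$ have orthonormal columns, and put $A_W=W^TAW$ and $N_{i,W}=W^TN_iW$. The step is *defined* if the projected problem

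$$A_WY+YA_W^T+\sum_iN_{i,W}YN_{i,W}^T+W^TRW=0 \tag{2.2}$$

has a solution $Y\succ0$. Its output is then $V=ZY^{-1/2}$, where

$$AZ+ZA_W^T+\sum_iN_iZN_{i,W}^T+RW=0. \tag{2.3}$$

Unique solvability of (2.3) is shown in Section 3. For a unit vector $W=w$, equation (2.3) reads $\mathcal M(zw^T)w=Rw$. This is the $n\times n$ system solved in a half-sweep of ALS [4, Algorithm 1]. If $w^TRw$ and $\langle ww^T,\mathcal M(ww^T)\rangle$ are positive, the step is defined and returns

$$v=\left(\frac{\langle ww^T,\mathcal M(ww^T)\rangle}{w^TRw}\right)^{1/2}z. \tag{2.4}$$

Repeating the step from $v/\|v\|$ produces the usual ALS directions, so only the scaling of the output differs.

### 2.2 Norms and starting vectors

For $H\succ0$ and $R\succeq0$ define

$$\|Z\|_H^2:=\langle Z,HZ+ZH\rangle,\qquad \nu(R):=\max_{u\ne0}\frac{u^TRu}{\|uu^T\|_H}.$$

Note that $\|uu^T\|_H^2=2\|u\|^2\,u^THu$. For $0<\eta\le1$, we call a unit vector $w$ *$\eta$-dominant* for $R$ if $w^TRw\ge\eta\,\nu(R)\|ww^T\|_H$. Such a vector can be found from a few symmetric eigenvalue problems.

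**Proposition 2.3.** Let the spectrum of $H$ lie in $[a,4^\ell a]$, with $a>0$ and $\ell\ge1$, and put $\sigma_j=2\cdot4^{j-1}a$. Among the pencils

$$\bigl(R,\ (H+\sigma_jI)/\sqrt{2\sigma_j}\bigr),\qquad j=1,\dots,\ell,$$

take the largest eigenvalue $\lambda$ and a corresponding unit eigenvector $w$. Then $w$ is $\eta$-dominant with $\eta^2=8/9$.

*Proof.* For a unit vector $u$ with $\theta=u^THu$,

$$\frac{u^T(H+\sigma I)u}{\sqrt{2\sigma}}=\frac{\theta+\sigma}{2\sqrt{\theta\sigma}}\,\|uu^T\|_H .$$

The factor on the right is at least one, so $w^TRw\ge\lambda\|ww^T\|_H$. For each $u$, some $\sigma_j$ satisfies $\theta/\sigma_j\in[1/2,2]$, and the factor is then at most $3/\sqrt8$. Hence $\nu(R)\le3\lambda/\sqrt8$. ∎

We write

$$\tau_{r,H}:=\min_{\operatorname{rank}S\le r}\|X-S\|_H,$$

and use the same notation for other norms. The matrix $S$ need not be symmetric. All norms below are invariant under transposition, so $S_{\rm sym}=(S+S^T)/2$ is at least as close to $X$ as $S$ is.

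The difference $S_{\rm sym}-\hat X_k$ may have a rank that grows with $k$. The next lemma shows that this growth is harmless when the residual is semidefinite.

**Lemma 2.4.** Let $\hat X_k\succeq0$, $R_k\succeq0$ and $\operatorname{rank}S\le r$. Then $D=S_{\rm sym}-\hat X_k$ satisfies

$$\langle R_k,D\rangle\le\sqrt r\,\nu(R_k)\,\|D\|_H .$$

*Proof.* We have $u^TDu\le0$ on $\ker S$, a subspace of codimension at most $r$. Thus $D$ has at most $r$ positive eigenvalues. Write $D=\sum_j\lambda_ju_ju_j^T$ with orthonormal $u_j$. Then

$$\|D\|_H^2=2\operatorname{trace}(HD^2)=\sum_j\lambda_j^2\|u_ju_j^T\|_H^2 .$$

Since $R_k\succeq0$,

$$\langle R_k,D\rangle\le\sum_{\lambda_j>0}\lambda_j\,u_j^TR_ku_j\le\nu(R_k)\sum_{\lambda_j>0}\lambda_j\|u_ju_j^T\|_H .$$

The Cauchy–Schwarz inequality completes the proof. ∎

## 3 ALS and positive semidefinite residuals

No symmetry is assumed in this section.

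**Lemma 3.1.** Let $R=B_RB_R^T$, and let $\hat A,\hat N_i\in\mathbb R^{p\times p}$ and $\hat B$ satisfy

$$\hat A+\hat A^T+\sum_i\hat N_i\hat N_i^T+\hat B\hat B^T=0, \tag{3.1}$$

where $\hat B$ has as many columns as $B_R$. Then

$$AV+V\hat A^T+\sum_iN_iV\hat N_i^T+B_R\hat B^T=0 \tag{3.2}$$

has a unique solution $V$. It is admissible for $R$, and

$$R-\mathcal M(VV^T)=(B_R-V\hat B)(B_R-V\hat B)^T+\sum_i(N_iV-V\hat N_i)(N_iV-V\hat N_i)^T. \tag{3.3}$$

*Proof.* Let $V$ solve (3.2), and put

$$U:=B_R\hat B^T+\sum_iN_iV\hat N_i^T=-AV-V\hat A^T.$$

By (3.1), the right-hand side of (3.3) expands to

$$R+\Pi(VV^T)-UV^T-VU^T-V(\hat A+\hat A^T)V^T=R+\Pi(VV^T)+\mathscr L(VV^T).$$

This proves (3.3).

If $V$ solves the homogeneous equation, then (3.3) with $B_R=0$ gives $\mathcal M(VV^T)\preceq0$. By (2.1), $VV^T\preceq0$, so $V=0$. Hence (3.2) is uniquely solvable. ∎

**Theorem 3.2.** Consider a stable equation (1.1) and the iteration (1.2). Suppose that each $V_{k+1}$ is either the output of a defined rescaled ALS step for $R_k$, or stationary for $R_k$. Then $R_k\succeq0$ for all $k$, and

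$$0=\hat X_0\preceq\hat X_1\preceq\dots\preceq X .$$

*Proof.* We have $R_0\succeq0$. Assume that $R_k=B_RB_R^T$.

For a rescaled ALS step, put

$$\hat A=Y^{-1/2}A_WY^{1/2},\qquad\hat N_i=Y^{-1/2}N_{i,W}Y^{1/2},\qquad\hat B=Y^{-1/2}W^TB_R .$$

Multiplying (2.2) by $Y^{-1/2}$ on both sides gives (3.1). Multiplying (2.3) by $Y^{-1/2}$ on the right gives (3.2) for $V=ZY^{-1/2}$. By Lemma 3.1, equation (2.3) is uniquely solvable and $R_{k+1}\succeq0$.

For a stationary $V$, let $P$ be the orthogonal projector onto $\operatorname{Range}(V)^\perp$. The matrix $R_{k+1}$ is symmetric and annihilates $V$, and $P\mathscr L(VV^T)P=0$. Therefore

$$R_{k+1}=PR_{k+1}P=P\bigl(R_k+\Pi(VV^T)\bigr)P\succeq0 .$$

Finally, $E_k=\mathcal M^{-1}(R_k)\succeq0$ by (2.1). ∎

Locally optimal vectors are stationary, so Theorem 3.2 contains [4, Theorem 3.1]. Formula (3.3) also provides a factor of the residual, which gains $m$ columns per rank-one update.

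We next bound the progress made by one step.

**Lemma 3.3.** Let $\|\cdot\|_\circ$ be a norm such that, for all $Z,Z'\in\mathbb R^{n\times n}$,

$$\|Z\|_\circ^2\le\langle Z,\mathcal M(Z)\rangle,\qquad|\langle Z',\mathcal M(Z)\rangle|\le\beta\|Z\|_\circ\|Z'\|_\circ . \tag{3.4}$$

Let $R\succeq0$, and let $w$ be a unit vector with $a:=w^TRw/\|ww^T\|_\circ>0$. Then the rescaled ALS step from $w$ is defined, and its output satisfies $v^TRv\ge a^2/\beta^4$.

*Proof.* The step is defined by the first inequality in (3.4). Since $w^TRw=\langle ww^T,\mathcal M(zw^T)\rangle$, we have $\|zw^T\|_\circ\ge a/\beta$. Hence

$$z^TRw=\langle zw^T,\mathcal M(zw^T)\rangle\ge a^2/\beta^2 .$$

By (2.4) and the Cauchy–Schwarz inequality for $R$,

$$v^TRv\ge\frac{\|ww^T\|_\circ^2}{w^TRw}\cdot\frac{(z^TRw)^2}{w^TRw}\ge\frac{a^2}{\beta^4}.\qquad∎$$

## 4 Near-best approximation for symmetric equations

In this section (1.1) is symmetric, $H:=-A$, and

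$$\kappa:=\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)},\qquad c_\kappa:=\frac{1+\kappa}{2\sqrt\kappa}.$$

The operator $\mathcal T$ is self-adjoint in the inner product of $\|\cdot\|_H$. Hence $|\langle Z,\Pi(Z)\rangle|\le\rho\|Z\|_H^2$. For the energy norm $\|Z\|_{\mathcal M}^2:=\langle Z,\mathcal M(Z)\rangle$ this gives

$$\|Z\|_{\mathcal M}^2\ge(1-\rho)\|Z\|_H^2, \tag{4.1}$$

$$0\le\|uu^T\|_H^2-\|uu^T\|_{\mathcal M}^2=\sum_i(u^TN_iu)^2\le\rho\|uu^T\|_H^2 . \tag{4.2}$$

### 4.1 Convergence rates

Put $\phi_k:=\|E_k\|_{\mathcal M}^2$. The update $vv^T$ decreases $\phi_k$ by

$$g_k(v):=2v^TR_kv-\|vv^T\|_{\mathcal M}^2 .$$

We call $v$ *locally* or *globally optimal* if it is a local or global maximizer of $g_k$.

This agrees with [4], where $J(v,w)=\|vw^T\|_{\mathcal M}^2-2v^TR_kw$ is minimized. Indeed, $J$ depends only on $vw^T$, and for $\|v\|=\|w\|$ and $R_k\succeq0$ the computation in [4, Lemma 3.1] gives

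$$2J(v,w)+g_k(v)+g_k(w)=2(v-w)^TR_k(v-w)+\sum_i(v^TN_iv-w^TN_iw)^2\ge0 .$$

So a nonzero $v$ is optimal in either sense exactly when $(v,v)$ minimizes $J$ in that sense.

The following lemma shows that local optimality controls the residual in every direction.

**Lemma 4.1.** Let $R_k\succeq0$ and let $v$ be locally optimal. Then $v$ is stationary, $g_k(v)=\|vv^T\|_{\mathcal M}^2$, and

$$R_k\preceq K(v):=\|v\|^2H+(v^THv)I-\sum_i(v^TN_iv)N_i .$$

*Proof.* If $v=0$, local optimality forces $R_k=0$. So let $v\neq0$, and put $K=K(v)$ and $G=\mathcal M(vv^T)$. Direct calculation gives $Gv=Kv$ and

$$\|uv^T+vu^T\|_{\mathcal M}^2=2u^T(K+G)u .$$

Consequently,

$$g_k(v+tu)-g_k(v)=4t\,u^T(R_k-G)v+2t^2\,u^T(R_k-K-2G)u+O(t^3).$$

Local optimality therefore implies

$$R_kv=Gv=Kv,\qquad R_k\preceq K+2G .$$

The equalities prove the first two claims.

For $y\perp v$ we have $y^TGy=-\sum_i(y^TN_iv)^2\le0$, while $v^TGv>0$. Let $u^TGv=0$, and choose $t$ such that $y=u-tv$ is orthogonal to $v$. Then

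$$u^TGu=y^TGy-t^2v^TGv\le0,$$

and hence $u^T(K-R_k)u\ge0$. The hyperplane $u^TGv=0$ is complementary to $v$, and $(K-R_k)v=0$. It follows that $K-R_k\succeq0$. ∎

**Theorem 4.2.** Consider a stable symmetric equation (1.1) and the iteration (1.2) with rank-one updates. Assume one of the following.

**(a)** Each $v_{k+1}$ results from one or more consecutive rescaled ALS steps, started from an $\eta$-dominant vector for $R_k$. Put $\gamma=\eta^2(1-\rho)$.

**(b)** Each $v_{k+1}$ is globally optimal. Put $\gamma=1-\rho$.

**(c)** Each $v_{k+1}$ is locally optimal. Put $\gamma=(1-\rho)^2/(c_\kappa+\rho)^2$.

Then $R_k\succeq0$, the sequence $\hat X_k$ increases to $X$, and for all $k\ge0$ and $r\ge1$,

$$\|X-\hat X_k\|_{\mathcal M}^2-\tau_{r,\mathcal M}^2\le\Bigl(1-\frac\gamma r\Bigr)^k\bigl(\|X\|_{\mathcal M}^2-\tau_{r,\mathcal M}^2\bigr). \tag{4.3}$$

In case (c) we also have

$$\sum_{k\ge1}\|X-\hat X_k\|_{\mathcal M}^2\le\operatorname{trace}(X)\operatorname{trace}(HX). \tag{4.4}$$

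*Proof.* Theorem 3.2 and Lemma 4.1 give semidefinite residuals and monotonicity. That the steps in (a) are defined is checked below. Write $\nu_k=\nu(R_k)$ and $\tau=\tau_{r,\mathcal M}$.

Let $S$ be a best approximation of rank at most $r$, and put $D=S_{\rm sym}-\hat X_k$. Then $\|E_k-D\|_{\mathcal M}\le\tau$. By Lemma 2.4 and (4.1),

$$\begin{aligned}\phi_k-\tau^2&\le2\langle R_k,D\rangle-\|D\|_{\mathcal M}^2\\&\le2\sqrt r\,\nu_k\|D\|_H-(1-\rho)\|D\|_H^2\le\frac{r\nu_k^2}{1-\rho}.\end{aligned} \tag{4.5}$$

We claim that in all three cases

$$g_k(v_{k+1})\ge\frac{\gamma\,\nu_k^2}{1-\rho}. \tag{4.6}$$

We may assume $R_k\ne0$. For $u\neq0$, inequality (4.2) gives

$$Q(u):=\max_tg_k(tu)=\frac{(u^TR_ku)^2}{\|uu^T\|_{\mathcal M}^2}\ge\frac{(u^TR_ku)^2}{\|uu^T\|_H^2}.$$

Maximizing over $u$ proves (4.6) in case (b).

In case (a), the starting vector has $Q\ge\eta^2\nu_k^2>0$. Let $w$ be any unit vector with $Q(w)>0$. Lemma 3.3 applies with the energy norm and $\beta=1$. So the step from $w$ is defined, and its output $v$, being admissible, satisfies

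$$Q(v)\ge g_k(v)=v^TR_kv+v^T\bigl(R_k-\mathcal M(vv^T)\bigr)v\ge v^TR_kv\ge Q(w).$$

Induction over the inner steps gives (4.6).

In case (c), put $v=v_{k+1}$. Any two Rayleigh quotients $\theta,\theta'$ of $H$ satisfy $\theta+\theta'\le2c_\kappa\sqrt{\theta\theta'}$. Together with Lemma 4.1, the Cauchy–Schwarz inequality and (4.2), this yields

$$u^TR_ku\le u^TK(v)u\le(c_\kappa+\rho)\|uu^T\|_H\|vv^T\|_H .$$

Thus $\nu_k\le(c_\kappa+\rho)\|vv^T\|_H$. Since $g_k(v)=\|vv^T\|_{\mathcal M}^2\ge(1-\rho)\|vv^T\|_H^2$, we again obtain (4.6).

Combining (4.5) and (4.6) gives

$$\phi_{k+1}-\tau^2\le(1-\gamma/r)(\phi_k-\tau^2). \tag{4.7}$$

As $0<\gamma\le1$, this proves (4.3). Taking $r=n$ shows that $\hat X_k\to X$.

For (4.4), consider the symmetric bilinear form

$$\Phi(Y,Z):=\langle I,Y\rangle\langle H,Z\rangle+\langle H,Y\rangle\langle I,Z\rangle-\sum_i\langle N_i,Y\rangle\langle N_i,Z\rangle .$$

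It satisfies $\Phi(uu^T,vv^T)=u^TK(v)u=\|uv^T\|_{\mathcal M}^2$, so it is non-negative on pairs of semidefinite matrices. With $v=v_{k+1}$, Lemma 4.1 gives

$$\Phi(E_k,vv^T)=\langle E_k,K(v)\rangle\ge\langle E_k,R_k\rangle=\phi_k,\qquad\Phi(vv^T,vv^T)=\phi_k-\phi_{k+1}.$$

Hence $\Phi(E_k,E_k)-\Phi(E_{k+1},E_{k+1})\ge\phi_k+\phi_{k+1}$. Summing over $k$ and using $\Phi(X,X)\le2\operatorname{trace}(X)\operatorname{trace}(HX)$ proves (4.4). ∎

The iteration does not depend on $r$, so (4.3) holds for all ranks at once. In particular, the iteration inherits every algebraic rate of best approximation.

**Corollary 4.3.** Under the assumptions of Theorem 4.2, the following hold.

1. If $0<\varepsilon<1$ and $k\ge2r\gamma^{-1}\log(1/\varepsilon)$, then $\|E_k\|_{\mathcal M}\le\tau_{r,\mathcal M}+\varepsilon\|X\|_{\mathcal M}$.
2. If $\tau_{r,\mathcal M}\le C(r+1)^{-\alpha}$ for all $r\ge0$ and some $\alpha>0$, then $\|E_k\|_{\mathcal M}\le\sqrt2\,C\,\bigl(4\alpha/(\gamma k)\bigr)^{\alpha}$ for all $k\geq1$.

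*Proof.* The first claim follows directly from (4.3). For the second, put $t_k=(2C^2/\phi_k)^{1/(2\alpha)}>1$ as long as $\phi_k>0$. With $r=\lfloor t_k\rfloor$ we have $\tau_{r,\mathcal M}^2\le\phi_k/2$. So (4.7) gives $\phi_{k+1}\le\phi_k\exp(-\gamma/(2t_k))$. It follows that $t_{k+1}\ge t_k+\gamma/(4\alpha)$, and hence $t_k\ge\gamma k/(4\alpha)$. ∎

### 4.2 Sharpness of the constants

**Proposition 4.4.** Let $0<\rho<1$.

**(i)** For each even $r$ there is a symmetric equation with this $\rho$, with $m=1$, $\kappa=36$ and $\tau_{r,\mathcal M}=0$, and a sequence of globally optimal updates such that

$$\phi_1=\Bigl(1-\frac{1-\rho}r\Bigr)\phi_0,\qquad\phi_k\ge\rho^{4k/r}\phi_0>0\quad\text{for all }k .$$

**(ii)** Let $\kappa\ge1$, let $r,d\ge1$, and let $\gamma'$ exceed the constant $\gamma$ of Theorem 4.2(c). There is a symmetric equation with these $\rho$ and $\kappa$, with $m=1$, and a sequence of locally optimal updates such that $\phi_0>\tau_{r,\mathcal M}^2$ and

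$$\phi_k-\tau_{r,\mathcal M}^2\ge\Bigl(1-\frac{\gamma'k}r\Bigr)(\phi_0-\tau_{r,\mathcal M}^2),\qquad0\le k\le d .$$

*Proof.* (i) Let $n=r=2d$ and

$$\Delta=\operatorname{diag}(I_d,6I_d),\qquad A=-\tfrac12\Delta^2,\qquad N_1=\sqrt{6\rho}\begin{bmatrix}0&I_d\\I_d&0\end{bmatrix},\qquad BB^T=\Delta .$$

The matrices $e_ie_j^T$ are eigenvectors of $\mathcal T^2$, with eigenvalues $\rho^2$ and $(12\rho/37)^2$. So the spectral radius is $\rho$. For $u=(x,y)$,

$$\|uu^T\|_{\mathcal M}^2=(\|x\|^2+\|y\|^2)(\|x\|^2+36\|y\|^2)-24\rho(x^Ty)^2\ge(u^T\Delta u)^2,$$

with equality for coordinate vectors.

Suppose that $R_k=\Delta\operatorname{diag}(f)$ with $f\ge0$, and let $f_i$ be a largest entry. Then

$$g_k(u)\le2f_i\,u^T\Delta u-(u^T\Delta u)^2\le f_i^2,$$

and the value $f_i^2$ is attained at $v=(f_i/\Delta_{ii})^{1/2}e_i$. We choose this update. It replaces $(f_i,f_{i'})$ by $(0,f_{i'}+\rho f_i)$, where $i'=i\pm d$.

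The pair $\{i,i'\}$ contributes $(f_i^2+2\rho f_if_{i'}+f_{i'}^2)/(1-\rho^2)$ to $\phi_k$. Thus $\phi_0=r/(1-\rho)$ and $\phi_1=\phi_0-1$. The first update of a pair multiplies its contribution by $(1+\rho)/2\geq\rho^2$, and each later update multiplies it by $\rho^2$. The arithmetic–geometric mean inequality over the $d$ pairs gives $\phi_k\ge\rho^{2k/d}\phi_0$.

(ii) Put $\xi=(\gamma')^{-1/2}<\gamma^{-1/2}$ and

$$A=-\tfrac12\operatorname{diag}(I_r,\kappa I_d),\quad N_1=\sqrt\rho\,\operatorname{diag}(I_r,-\sqrt\kappa I_d),\quad BB^T=(1-\rho)\operatorname{diag}(\xi I_r,\sqrt\kappa I_d).$$

The eigenvalues of $\mathcal T$ are $\rho$ and $-\rho/c_\kappa$, and $X=\operatorname{diag}(\xi I_r,\kappa^{-1/2}I_d)$.

Suppose that $R_k=(1-\rho)\operatorname{diag}(\xi I_r,\sqrt\kappa P)$, where $P\ne0$ is a diagonal projector. For $u=(x,y)$ put $s=\|x\|^2$ and $t=\sqrt\kappa\|y\|^2$. Then

$$\|uu^T\|_{\mathcal M}^2=(1-\rho)(s^2+2\gamma^{-1/2}st+t^2),$$

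and therefore

$$g_k(u)\le(1-\rho)\bigl(1-(1-t)^2-s^2-2s(\gamma^{-1/2}t-\xi)\bigr).$$

Near $(s,t)=(0,1)$ the right-hand side is at most $1-\rho$. If $Pe_j=e_j$, the vector $v=(0,\kappa^{-1/4}e_j)$ attains this value and is therefore locally optimal. The update removes $e_j$ from the range of $P$.

Hence $\phi_k=\phi_0-k(1-\rho)$ for $k\le d$. Approximating $X$ by its first diagonal block shows that $\phi_0-\tau_{r,\mathcal M}^2\ge(1-\rho)r/\gamma'$, and the claim follows. ∎

Thus $\gamma$ cannot be increased in (b) or in (c). For $\rho\ge1/2$, the example in (i) needs at least $r\log(1/\varepsilon)/(4(1-\rho))$ steps to reach relative error $\varepsilon$. This matches Corollary 4.3 up to a factor of eight.

### 4.3 $\mathcal H_2$ model reduction

Let $\Sigma$ be the bilinear system with matrices $(A,N_i,B,B^T)$. Let $\hat\Sigma=(\hat A,\hat N_i,\hat B,\hat C)$ be a system with the same inputs and outputs, stable in the sense of Section 1, with controllability Gramian $\hat P$. The Gramian formula for the $\mathcal H_2$ norm [16, Theorem 6] gives $\|\Sigma\|_{\mathcal H_2}=\|X\|_{\mathcal M}$ and

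$$\|\Sigma-\hat\Sigma\|_{\mathcal H_2}^2=\operatorname{trace}\bigl(B^TXB-2B^TV\hat C^T+\hat C\hat P\hat C^T\bigr),$$

where $V$ solves (3.2) with $B_R=B$. The link with the energy norm, found in [2, 4], now yields a comparison with all stable reduced models.

**Corollary 4.5.** Under the assumptions of Theorem 4.2, let $\Sigma_k$ be the orthogonal projection of $\Sigma$ onto $\operatorname{Span}\{v_1,\dots,v_k\}$. For every stable $\hat\Sigma$ of order $r$, symmetric or not,

$$\|\Sigma-\Sigma_k\|_{\mathcal H_2}^2\le\|\Sigma-\hat\Sigma\|_{\mathcal H_2}^2+(1-\gamma/r)^k\|\Sigma\|_{\mathcal H_2}^2 .$$

*Proof.* By [4, Propositions 3.2 and 3.3], the $\mathcal H_2$ error of an orthogonal projection of $\Sigma$ is at most the energy error of the Galerkin approximation of $X$ on the same subspace. The Galerkin approximation minimizes that error, so $\|\Sigma-\Sigma_k\|_{\mathcal H_2}^2\le\phi_k$. By (4.3), it remains to show that $\tau_{r,\mathcal M}\le\|\Sigma-\hat\Sigma\|_{\mathcal H_2}$.

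We may assume $\hat P\succ0$. Otherwise, replace the input matrices by $[B,0]$ and $[\hat B,tI]$, keep the output matrices, and let $t\to0$. After a change of reduced coordinates we have $\hat P=I$, which is (3.1).

Put $E=X-VV^T$. Lemma 3.1 gives $\mathcal M(E)\succeq0$, and so

$$\tau_{r,\mathcal M}^2\le\langle E,\mathcal M(E)\rangle\le\langle X,\mathcal M(E)\rangle=\langle BB^T,E\rangle=\|\Sigma-\hat\Sigma\|_{\mathcal H_2}^2-\|B^TV-\hat C\|_F^2 .\qquad∎$$

## 5 Convergence for non-symmetric equations

Without symmetry, ALS no longer minimizes an energy. The ordering from Theorem 3.2 remains available and can be used instead.

### 5.1 ALS for coercive equations

Assume that (3.4) holds for the norm $\|\cdot\|_H$, with some $H\succ0$. A sufficient condition is that $H_0=-(A+A^T)/2\succ0$ and

$$\|H_0^{-1/2}AH_0^{-1/2}\|\le b,\qquad|\langle Z',\Pi(Z)\rangle|\le\rho_0\|Z\|_{H_0}\|Z'\|_{H_0}$$

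for all $Z,Z'$, with $\rho_0<1$. One may then take $H=(1-\rho_0)H_0$ and $\beta=(b+\rho_0)/(1-\rho_0)$.

We need an interpolation inequality, which follows from a standard splitting into low, middle and high frequencies.

**Lemma 5.1.** Let $R\succeq0$, $v\ne0$ and $\mu(v):=\sqrt2\,v^TH^{1/2}v$. Then

$$(v^TRv)^2\le64\,\nu(R)^2\,\|vv^T\|_H\,\mu(v).$$

*Proof.* Put $a=\|vv^T\|_H$ and $\mu=\mu(v)$. The Cauchy–Schwarz inequality gives $\mu\le a$. Let $\theta=v^THv/\|v\|^2$ and $t=4a/\mu>1$. Split $v=y_1+y_2+y_3$ along the spectral subspaces of $H$ for $(0,\theta/t)$, $[\theta/t,\theta t]$ and $(\theta t,\infty)$. Then

$$\|y_1y_1^T\|_H\le\sqrt{2\theta/t}\,\|v\|^2=\frac a{\sqrt t},\qquad\|y_3y_3^T\|_H\le\sqrt{\frac{2}{\theta t}}\,v^THv=\frac a{\sqrt t}.$$

Moreover, $\|y_2\|^2\le\sqrt{t/\theta}\;v^TH^{1/2}v$ and $y_2^THy_2\le\sqrt{\theta t}\;v^TH^{1/2}v$, so $\|y_2y_2^T\|_H\le\sqrt t\,\mu$. The triangle inequality for the seminorm defined by $R$ gives

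$$\sqrt{v^TRv}\le\sqrt{\nu(R)}\Bigl(2(a/\sqrt t)^{1/2}+(\sqrt t\,\mu)^{1/2}\Bigr)=\sqrt{8\nu(R)}\,(a\mu)^{1/4}.\qquad∎$$

**Theorem 5.2.** Let (1.1) be stable and satisfy (3.4) for $\|\cdot\|_H$. Let each $v_{k+1}$ be the output of one rescaled ALS step from an $\eta$-dominant vector for $R_k$. Put $q=\lceil(2\beta)^{14}\eta^{-6}\rceil$. Then $\hat X_k$ increases to $X$, and for all $r\ge1$ and $k\ge qr$,

$$\|X-\hat X_k\|_H\le2\beta(1+\beta)\,\tau_{r,H}+2^{-\lfloor k/(qr)\rfloor}\|X\|_H .$$

*Proof.* By Lemma 3.3 and Theorem 3.2, the steps are defined, $R_j\succeq0$, and $E_j\succeq E_{j+1}\succeq0$. Write $\nu_j=\nu(R_j)$ and $\tau=\tau_{r,H}$.

First we bound the error in terms of $\nu_j$. Let $S$ attain $\tau$, and put $D=S_{\rm sym}-\hat X_j=E_j-(X-S_{\rm sym})$. By (3.4) and Lemma 2.4,

$$\|D\|_H^2\le\langle D,R_j\rangle-\langle D,\mathcal M(X-S_{\rm sym})\rangle\le(\sqrt r\,\nu_j+\beta\tau)\|D\|_H .$$

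So $\|E_j\|_H\le\sqrt r\,\nu_j+(1+\beta)\tau$. For $k\ge j$, the ordering gives

$$\|E_k\|_H^2\le\langle E_k,R_k\rangle\le\langle E_j,R_k\rangle\le\beta\|E_j\|_H\|E_k\|_H .$$

Therefore

$$\|E_k\|_H\le\beta\sqrt r\,\nu_j+\beta(1+\beta)\tau\qquad(k\ge j). \tag{5.1}$$

Next we show that the $\nu_j$ are square summable. Suppose $R_j\ne0$, and put $v=v_{j+1}$ and $s=v^TR_jv$. Lemma 3.3 gives $s\ge\eta^2\beta^{-4}\nu_j^2$. Admissibility gives $\|vv^T\|_H^2\le v^T\mathcal M(vv^T)v\le s$. By Lemma 5.1,

$$\mu(v)^2\ge2^{-12}s^3\nu_j^{-4}\ge(2\beta)^{-12}\eta^6\nu_j^2 .$$

Put $F_j=\sqrt2\,H^{1/4}E_jH^{1/4}\succeq0$. The arithmetic–geometric mean inequality, applied entrywise in an eigenbasis of $H$, shows that $\|F_j\|_F\le\|E_j\|_H$. The matrix $F_j-F_{j+1}$ is semidefinite with Frobenius norm $\mu(v)$. Hence $\|F_j\|_F^2\ge\|F_{j+1}\|_F^2+\mu(v)^2$, and summation yields

$$\sum_{j\ge l}\nu_j^2\le(2\beta)^{12}\eta^{-6}\|E_l\|_H^2\qquad(l\ge0).$$

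Consequently, some $j$ with $l\le j<l+qr$ satisfies $\sqrt r\,\nu_j\le\|E_l\|_H/(2\beta)$. By (5.1),

$$\|E_k\|_H\le\tfrac12\|E_l\|_H+\beta(1+\beta)\tau\qquad(k\ge l+qr).$$

Iterating this inequality proves the bound, and $r=n$ gives convergence. ∎

The constant $q$ is large and has not been optimized. It depends only on $\beta$ and $\eta$, so the bound is uniform over any family of discretizations for which $\beta$ stays bounded.

### 5.2 An ADI-type update for all stable equations

Without coercivity, an ALS step from a given vector may be undefined. We then use the ADI-preconditioned residual suggested in [11, Section 4].

Fix shifts $\sigma_1,\dots,\sigma_\ell>0$ and repeat them periodically. Put

$$C_j=(\sigma_jI-A)^{-1}(\sigma_jI+A),\qquad G_j(R)=2\sigma_j(\sigma_jI-A)^{-1}R(\sigma_jI-A)^{-T},$$

$$\Lambda=1+\sum_{j\ge1}\|C_1\cdots C_j\|^2,\qquad\omega=\Bigl\|\sum_{j\ge0}\mathcal T^j(I)\Bigr\| .$$

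Both constants are at least one. They are finite because $C_1\cdots C_\ell$ and $\mathcal T$ have spectral radius less than one. We denote the nuclear norm by $\|\cdot\|_*$. The comparison of eigenvalue tails at the end of the next proof is familiar from the analysis of pivoted Cholesky factorizations [7].

**Theorem 5.3.** Let (1.1) be stable. At step $k$, choose $j\le\ell$ maximizing $\|G_j(R_k)\|$, and let $v_{k+1}$ be a dominant eigenvector of $G_j(R_k)$ with $\|v_{k+1}\|^2=\|G_j(R_k)\|$. Then $R_k\succeq0$, the sequence $\hat X_k$ increases to $X$, and for all $k\ge0$ and $r\ge1$,

$$\|X-\hat X_k\|_*-\tau_{r,*}\le\Bigl(1-\frac1{\Lambda\omega r}\Bigr)^k\bigl(\|X\|_*-\tau_{r,*}\bigr).$$

*Proof.* Let $R_k=B_RB_R^T$. By the singular value decomposition,

$$v_{k+1}=\sqrt{2\sigma_j}\,(\sigma_jI-A)^{-1}B_Ry$$

for a unit vector $y$. This is the solution of (3.2) for $\hat A=-\sigma_j$, $\hat N_i=0$ and $\hat B=\sqrt{2\sigma_j}\,y^T$, and these satisfy (3.1). By Lemma 3.1 and induction, all $R_k$ and $E_k$ are semidefinite.

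The matrix $P=-\mathscr L^{-1}(R_k)\succeq0$ satisfies $P=C_jPC_j^T+G_j(R_k)$ for every $j$. Substituting these identities successively gives $\|P\|\le\Lambda\|v_{k+1}\|^2$. By (2.1) and $P\preceq\|P\|I$,

$$\|E_k\|\le\Lambda\omega\|v_{k+1}\|^2 .$$

Order eigenvalues decreasingly. Then $\tau_{r,*}=\sum_{i>r}\lambda_i(X)$, and $E_k\preceq X$ implies $\lambda_i(E_k)\le\lambda_i(X)$. Therefore

$$\operatorname{trace}E_k-\tau_{r,*}\le r\|E_k\|\le\Lambda\omega r\,(\operatorname{trace}E_k-\operatorname{trace}E_{k+1}).$$

Since $\|E_k\|_*=\operatorname{trace}E_k$, the bound follows by induction. Taking $r=n$ gives convergence. ∎

**Remark 5.4.** If $\|\mathcal T(I)\|<1$, then $\omega\le(1-\|\mathcal T(I)\|)^{-1}$.

To bound $\Lambda$, suppose that the numerical range of $-A$ lies in $\{z:\ a\le|z|\le4^\ell a,\ |\arg z|\le\vartheta\}$, with $a>0$ and $\vartheta<\pi/2$. Take $\sigma_j=2\cdot4^{j-1}a$. At each point $z$ of this set, all factors $|(\sigma_j-z)/(\sigma_j+z)|^2$ are at most one, and one factor per cycle is at most $1-\frac89\cos\vartheta$. The norm of a rational function of a matrix is at most $1+\sqrt2$ times its maximum modulus on the numerical range [8]. Summing over cycles gives $\Lambda\le7\ell/\cos\vartheta$.

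## 6 Conclusions and outlooks

A semidefinite residual is preserved by every defined rescaled ALS step, with or without symmetry. It also makes the greedy iteration competitive with best approximation, since only the positive part of the difference to a rank-$r$ matrix has to be corrected, and that part has rank at most $r$. For symmetric equations this yields sharp constants. Local optimality guarantees a rate that depends on $\kappa$, while one rescaled step from a dominant vector guarantees a rate that does not.

Our bounds count rank-one updates in exact arithmetic. They do not cover inexact linear solves or truncation of the residual factor. We also leave open the correct dependence on $\beta$ in Theorem 5.2.
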